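# Local Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

## An inverse theorem for nearest neighbor learning in finite dimension

**Abstract**

Probabilistic Lipschitzness (PL) is a sufficient condition for Nearest Neighbor (NN) learning of deterministic labels. We prove that a local form of it is also necessary, distribution by distribution. Consider a bounded domain of finite doubling dimension, and a distribution under which very close pairs with different labels are polynomially rare. For $0<a<1$, and up to logarithmic factors, NN converges at rate $m^{-a}$ if and only if local PL holds with exponent $(1-a)/a$. The same is true of every learner that picks its prediction among the approximate $k$ nearest neighbors, for a fixed $k$ and approximation factor, even if it knows the target. Thus neither re-ranking nor a bi-Lipschitz change of features improves these rates. We also give a nearly tight bound on what such learners can gain over NN at a finite sample size. Finally, we show that the heterogeneity relaxation of PL proposed by Urner and Ben-David, in its averaged form, retains the exponent of their NN bound.

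## 1 Introduction

A niceness assumption explains the success of a learning method only if the tasks on which the method succeeds satisfy it. This is rarely proved. The usual analysis shows that the assumption implies a rate, and that some distribution satisfying the assumption allows no better rate. It leaves open whether the method works on a given task for an unrelated reason.

Probabilistic Lipschitzness (PL) was introduced by Urner et al. [2011], and is close to the margin exponent of Steinwart and Scovel [2007]. It bounds the mass of the points that lie near points of the other label. Urner and Ben-David [2013] derive rates for the Nearest Neighbor rule (NN) from it. They motivate PL by the reverse implication: the success of geometric learners suggests that real tasks have this kind of coherence. They also ask whether PL can measure the quality of a feature representation, and whether their results survive if PL is relaxed to a low noise condition on the heterogeneity of neighborhoods.

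In this paper, we prove the reverse implication for a local form of PL. We consider deterministic labels on a bounded domain of finite doubling dimension. We call a learner *local* if it takes its prediction from the approximate $k$ nearest neighbors of the test point, by any procedure at all. Our inverse theorem says that if a local learner makes few mistakes, then most of the distribution is covered by few balls that are separated from the other label by a margin comparable to their radius. It yields matching rates for *tame* distributions, under which very close pairs with different labels are polynomially rare. On each tame distribution, all local learners with fixed parameters attain the same rates $m^{-a}$, $0<a<1$, up to logarithmic factors. We show that tameness cannot be dropped.

The obstacle is that NN needs no margin to be correct. It only needs the right label to be slightly closer than the wrong one, and such near ties can be exploited. In dimension $2\le d\ll\log m$, multiplying one feature by $8$ can reduce the number of mistakes of NN on $m$ points by a factor $2^{\Omega(\sqrt{d\log m})}$. The inverse theorem shows that this is the whole effect, up to the constant in the exponent and a factor polylogarithmic in the aspect ratio.

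Sufficient conditions for NN learning have been studied since Cover and Hart [1967] and Kulkarni and Posner [1995]. They include margins after the removal of outliers (Gottlieb et al. [2014]), PL of transformed features (Rimanic et al. [2020]), and covers by mutually-labeling sets (Dasgupta and So [2024]). The last of these is closest to our definition, and our upper bound follows its argument. The lower bounds of Gadat et al. [2016], and those of Hanneke et al. [2023] for the related notion of average smoothness, concern the worst distribution in a class. Chaudhuri and Dasgupta [2014] give upper and lower bounds for individual distributions, in terms of balls of a prescribed mass. These describe the $k$-NN vote in one given metric. We are not aware of an earlier result that derives a margin structure from a learning curve, or that compares all local learners on a single distribution.

**Notation** The domain is a metric space $(\mathcal X,\rho)$ of diameter at most $1$, with closed balls $B(x,r)$. An *$s$-net* is a maximal set whose pairwise distances exceed $s$. We assume that $\mathcal X$ has *dimension* at most $d\ge1$: for $s\le r$, a ball of radius $r$ contains at most $(3r/s)^d$ points whose pairwise distances exceed $s$. This holds in every $d$-dimensional normed space, and in every doubling space for a suitable $d$.

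A distribution $P$ consists of a marginal $P_{\mathcal X}$ and a measurable labeling $l:\mathcal X\to\{0,1\}$. We write $P_y(U)=P_{\mathcal X}(U\cap l^{-1}(y))$, and let $q(U)=\min\{P_0(U),P_1(U)\}$ be the *minority mass* of $U$. For a learner $\mathcal A$, we put

$$e_{\mathcal A}(m)=\mathbb E_{S\sim P^m}[\mathrm{Err}_P(\mathcal A(S))],\qquad M_{\mathcal A}(m)=1+\sum_{t=1}^{m-1}e_{\mathcal A}(t),$$

where $\mathrm{Err}_P$ is the misclassification probability. Thus $M_{\mathcal A}(m)$ is the expected number of mistakes when each of $m$ i.i.d. points is predicted from the earlier ones, with the first point counted as a mistake. Logarithms are to base $2$, and $\tilde O$ hides polylogarithmic factors.

## 2 Local Probabilistic Lipschitzness

**Motivation** For deterministic labels, PL with function $\phi$ says that the points whose open $\lambda$-ball contains a positive mass of the other label have mass at most $\phi(\lambda)$. Two features keep this condition from being necessary. It uses one margin $\lambda$ for the entire domain, while NN adapts its scale to the location. It also lets an arbitrarily small amount of the other label spoil a whole neighborhood. We remove these two features.

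**Definition** We let the margin vary from ball to ball, and we disregard the exceptional points altogether.

**Definition 1** (Local Probabilistic Lipschitzness)**.** A distribution $P$ is *$(K,\epsilon)$-locally Lipschitz* if there are a set $G$ with $P_{\mathcal X}(G)\ge1-\epsilon$ and $K$ balls $B(z_i,\lambda_i)$ covering $G$ such that

$$|l(x)-l(x')|\le \rho(x,x')/\lambda_i\qquad\text{for all } x\in G\cap B(z_i,\lambda_i)\text{ and all }x'\in G.$$

We let $K_P(\epsilon)$ be the least such $K$, and put $\Lambda_P(m)=\inf_{0\le\epsilon\le1}\big(K_P(\epsilon)+m\epsilon\big)$.

Note that $1\le\Lambda_P(m)\le m$. We also need the number of scales at which the two labels meet. For independent $x,x'\sim P_{\mathcal X}$, let

$$\pi(r)=\Pr[\,l(x)\ne l(x')\text{ and }\rho(x,x')\le r\,].$$

Let $J_m$ be the least integer $J\ge1$ with $\pi(2^{-J})\le m^{-2}$. It is always finite, and plays the role of the logarithm of the aspect ratio of a sample. We call $P$ *tame* if $\pi(r)=O(r^b)$ for some $b>0$, in which case $J_m=O(\log m)$. Tameness alone says nothing about learnability. For instance, under a bounded density on a cube, every labeling is tame.

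**Examples of local Probabilistic Lipschitzness**

**PL distributions** Suppose that $P$ satisfies PL with function $\phi$. Remove the exceptional points for $\lambda$, and the null set of points that lie outside the support of their own class. A $\lambda$-net then shows that $K_P(\phi(\lambda))\le(3/\lambda)^d$. For $\phi(\lambda)=\lambda^n$, the distribution is tame and $K_P(\epsilon)=O(\epsilon^{-d/n})$.

**Linear Separators** Let $P_{\mathcal X}$ be uniform on a cube of dimension $d\ge2$, labeled by a halfspace. Remove a slab of mass $\epsilon$ around the boundary, and cover the rest by balls whose radius is proportional to their distance from the boundary. This gives $K_P(\epsilon)=O(\epsilon^{-(d-1)})$, whereas PL only gives $O(\epsilon^{-d})$.

**Dust** Let $P_{\mathcal X}$ be uniform on $[0,1]$. Assign label $1$ to an interval of length $4^{-i}$ around the $i$-th rational, for every $i\ge1$, and label $0$ to all other points. PL requires $\phi(\lambda)\ge2/3$ for every $\lambda$. However, we may remove all but the first $O(\log(1/\epsilon))$ intervals and treat their endpoints as in the previous example. This gives $K_P(\epsilon)=O(\log^2(1/\epsilon))$.

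## 3 Learning and local Probabilistic Lipschitzness

Given a sample, let $r_k(x)$ be the $k$-th smallest distance from $x$ to a sample point, counted with multiplicity.

**Definition 2** (Local learner)**.** Let $k\ge1$ and $c\ge1$. A learner is *$(k,c)$-local* if, on every sample with at least $k$ points, its prediction at each $x$ is the label of some sample point in $B(x,c\,r_k(x))$. The learner may be randomized and may depend on $P$. It is *local* if it is $(k,c)$-local for some fixed $k$ and $c$.

NN is $(1,1)$-local, however ties are broken. The definition also covers weighted votes, approximate search, and any re-ranking of the retrieved points. It covers $k$-NN in any metric $\rho'$ with $\rho\le\rho'\le c\rho$ up to scaling. That metric may be learned from labeled or unlabeled data, and may vary with the test point, in the manner of Hastie and Tibshirani [1996]. By the *$k$-NN vote* we mean the plain majority of the $k$ nearest neighbors in $\rho$, with a tied vote giving $0$.

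**Upper bound** Local PL is sufficient for every local learner.

**Theorem 3.** *For every $P$, every $(k,c)$-local learner $\mathcal A$ and every $m\ge2$,*

$$\max\{M_{\mathcal A}(m),\ m\,e_{\mathcal A}(m-1)\}\ \le\ 2k(12c)^d\,J_m\,\Lambda_P(m).$$

**Inverse theorem** Our main result is the converse.

**Theorem 4.** *Let $\mathcal A$ be $(k,c)$-local and put $\kappa=kd\log(2c)$, or let $\mathcal A$ be the $k$-NN vote and put $\kappa=d\log(2k)$. The following hold for every $P$ and every $m\ge2$.*

*(a) For an absolute constant $C$,*

$$\Lambda_P(m)\ \le\ 2^{C\sqrt{\kappa\log m}}\,J_m\,M_{\mathcal A}(m).$$

*(b) If $0<a<1$ and $M_{\mathcal A}(t)\le A\,t^{1-a}$ for all $t\le m$, then $\Lambda_P(m)\le C'A\,J_m\,m^{1-a}$, where $C'$ depends only on $k,c,d$ and $a$.*

The proof counts the balls, at all scales, that carry mass at least $p$ of each label. For such a ball, consider a slightly larger concentric one. If the larger ball carries much more of both labels, we pass to it and increase $p$. This cannot happen often, since masses are bounded. Otherwise, with noticeable probability, the first point of the scarcer label finds only the other label around it, and every local learner errs.

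**All local learners have the same rate** Together, the two theorems identify the tame distributions on which a given polynomial rate is attained.

**Corollary 5.** *Let $P$ be tame and $0<a<1$. The following are equivalent.*

1. *Some local learner has $e_{\mathcal A}(m)=\tilde O(m^{-a})$.*
2. *$K_P(\epsilon)=\tilde O(\epsilon^{-(1-a)/a})$.*
3. *Every local learner has $e_{\mathcal A}(m)=\tilde O(m^{-a})$.*

*If they hold, then the condensed NN rule of Hart [1968] stores $\tilde O(m^{1-a})$ points in expectation and has expected error $\tilde O(m^{-a})$.*

Under PL with $\phi(\lambda)=\lambda^n$, we recover the exponent $a=n/(n+d)$ of Urner and Ben-David [2013]. In the range of the corollary, the rates of NN are unchanged by any bi-Lipschitz feature map, such as a change of norm or an invertible linear map. They also pass to every reweighting of $P$ with bounded density ratio, since tameness and condition 2 do. For learning curves of arbitrary shape, we obtain the following comparison.

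**Corollary 6.** *For $\mathcal A$ and $\kappa$ as in Theorem 4, every $P$ and every $m\ge2$,*

$$M_{\mathrm{NN}}(m)\ \le\ 2^{O(\sqrt{\kappa\log m})}\,J_m^2\,M_{\mathcal A}(m).$$

The competitor may be chosen with knowledge of $P$ and $m$. On a tame distribution, it saves at most a factor $m^{o(1)}$ of the mistakes of NN whenever $\kappa=o(\log m)$. This includes the $k$-NN vote for all $k=m^{o(1)}$.

**Lower bound** For $c\ge8$, the exponent $\sqrt{\kappa\log m}$ has the right order in all four parameters $k,c,d,m$.

**Theorem 7.** *There are absolute constants $C_0,\beta>0$ with the following property. Let $d\ge2$ and $k\ge1$ be integers, let $c\ge8$ and $\kappa=kd\log(2c)$, and suppose $\log m\ge C_0\kappa$. Then there are a finitely supported distribution in Euclidean $\mathbb R^d$, labeled by a halfspace and with $J_m\le\log m$, and a $(k,c)$-local learner $\mathcal A$, such that*

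$$M_{\mathcal A}(m)\le4\qquad\text{and}\qquad M_{\mathrm{NN}}(m)\ge2^{\beta\sqrt{\kappa\log m}}.$$

*For $k=1$ and $c=8$, one can take $\mathcal A$ to be NN after multiplying the last coordinate by $8$.*

In particular, polynomial gains appear once $kd\log(2c)$ is a small constant times $\log m$. The table summarizes the largest possible ratio $M_{\mathrm{NN}}(m)/M_{\mathcal A}(m)$. The upper bounds omit the factor $J_m^2$, and the lower bounds hold in the range of Theorem 7.

| Competitor $\mathcal A$ | Lower bound | Upper bound |
|---|---|---|
| NN in a metric of distortion $8$ | $2^{\Omega(\sqrt{d\log m})}$ | $2^{O(\sqrt{d\log m})}$ |
| Best $(k,c)$-local learner, $c\ge8$ | $2^{\Omega(\sqrt{kd\log c\,\log m})}$ | $2^{O(\sqrt{kd\log c\,\log m})}$ |
| $k$-NN vote | not determined | $2^{O(\sqrt{d\log(2k)\log m})}$ |

Without tameness, a linear change of features can destroy the rate entirely.

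**Proposition 8.** *There is a distribution in the Euclidean plane on which NN has expected error at most $2/(m+1)$, while NN after dividing the second coordinate by $8$ has expected error $\Omega(1/\log^2m)$.*

**Learning under low heterogeneity** Urner and Ben-David [2013] suggest treating the label composition of a neighborhood as a new labeling function, and requiring it to have low noise. We formalize this through the Bayes risk of the new labeling function:

$$\eta_\lambda(x)=\frac{P_1(B(x,\lambda))}{P_{\mathcal X}(B(x,\lambda))},\qquad H(\lambda)=\mathbb E_{x\sim P_{\mathcal X}}\min\{\eta_\lambda(x),1-\eta_\lambda(x)\}.$$

PL implies $H(\lambda)\le\phi(2\lambda)$. The relaxation preserves the exponent. Moreover, it already contains every tame distribution that a local learner learns at a polynomial rate.

**Theorem 9.** *If $H(\lambda)=O(\lambda^n)$ for some $n>0$, then $P$ is tame and every local learner satisfies*

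$$e_{\mathcal A}(m)\le m^{-\frac n{n+d}}\,2^{O(\sqrt{\log m})}.$$

*Conversely, if $P$ is tame and some local learner has $e_{\mathcal A}(m)=O(m^{-a})$ with $a>0$, then $H(\lambda)=O(\lambda^n)$ for some $n>0$.*

## 4 Discussion

Local PL gives a precise sense in which PL measures the quality of a representation. For tame distributions in finite dimension, it determines which rates $m^{-a}$, $0<a<1$, local learners attain. It also limits what feature learning can achieve for NN in this setting. By Corollary 6, a representation that saves a polynomial factor of mistakes on $m$ points must distort distances by a factor polynomial in $m$.

Several questions remain. We have not optimized the logarithmic factors, and our constants are exponential in $d$. Theorem 9 extends the passive NN bound, and we have not examined the active learning bounds under low heterogeneity. Finally, under label noise the quantity of interest is the excess risk, and optimal votes typically use polynomially many neighbors. An inverse theorem for that regime would need a different condition.

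## A Proofs

*Proof of Theorem 7.* Put

$$v=\frac{3c}{16}\ge\frac32,\qquad h_j=v^{-j},\qquad T=\left\lfloor\frac15\sqrt{\frac{k\log m}{d\log v}}\right\rfloor.$$

We have $\log(2c)/7\le\log v\le\log(2c)$. For $C_0$ large, $T$ exceeds both $k$ and any prescribed absolute constant, and $Td\log v=\Omega(\sqrt{\kappa\log m})$.

*Construction.* Let $Z_0\subseteq Z_1\subseteq\cdots$ be nested sets, where $Z_j$ is a $4h_j$-net of a ball of radius $2$ in $\mathbb R^{d-1}$. Then $|Z_0|=1$, and comparing volumes gives $(v^j/2)^{d-1}\le|Z_j|\le(1+v^j)^{d-1}$. Hence there is $L\in\{1,\dots,T\}$ with

$$|Z_L\setminus Z_{L-1}|\ \ge\ (|Z_T|-1)/T\ \ge\ v^{Td/4}.$$

For $0\le j\le L$, the *atoms of level $j$* are the points $(z,\pm h_j)$ with $z\in Z_j$, labeled by the sign of the last coordinate. The total number of atoms is $N_0\le2(T+1)(2v^T)^d\le v^{2Td}$. Each atom of level $j$ receives mass $w_j\propto R^{-j}$, where $R=2(2v)^dv^{3Td/k}$. Since $T\ge k$, $d\log v\ge1$ and $\log(2v)\le3\log v$,

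$$\log(N_0R^T)\le 9T^2d\log v/k\le\tfrac12\log m.$$

So every atom has mass at least $m^{-1/2}$. The support has diameter less than $5$. Dividing all distances by $5$ changes no prediction, and leaves differently labeled atoms at distance at least $2v^{-T}/5>2/m$. Thus $J_m\le\log m$. We work in the unscaled coordinates.

*Mistakes of NN.* Let $z\in Z_L\setminus Z_{L-1}$. The two atoms $(z,\pm h_L)$ are at distance $2h_L$ from each other, and at distance more than $4h_L$ from all other atoms. With probability at least $1-2e^{-\sqrt m}\ge1/2$, both occur among the first $m$ points. NN then errs on the one that appears later. Hence $M_{\mathrm{NN}}(m)\ge v^{Td/4}/2\ge2^{\beta\sqrt{\kappa\log m}}$.

*Mistakes of $\mathcal A$.* Let $\mathcal A$ predict $l(x)$ whenever Definition 2 allows it. For an atom $x$ and $1\le i\le L$, let $O_i(x)$ be the set of atoms of the other label at distance less than $h_{i-1}$ from $x$. These have levels $j\ge i$, and at most $(2v)^{d(j-i+1)}$ of them have level $j$. Therefore

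$$P_{\mathcal X}(O_i(x))\le w_{i-1}\sum_{s\ge1}\big((2v)^d/R\big)^s\le v^{-3Td/k}\,w_{i-1}.$$

Fix an atom $u_i(x)$ of level $i-1$, with label $l(x)$, whose first $d-1$ coordinates are within distance $4h_{i-1}$ of those of $x$. The probability that the sequence visits $O_i(x)$ at least $k$ times before it visits $u_i(x)$ is at most $v^{-3Td}$.

Suppose that $\mathcal A$ errs on $x$ after the first round, and let $r=r_k(x)$. Then no earlier point in $B(x,cr)$ has label $l(x)$. In particular, this is the first occurrence of $x$, and $r>|x_d|\ge h_L$.

If $r\ge1$, the ball contains the whole support, so $x$ is the first point with its label. This happens at most once after the first round. Otherwise, $h_i\le r<h_{i-1}$ for some $1\le i\le L$. Then $O_i(x)$ has been visited $k$ times. The atom $u_i(x)$ has not been visited, because its distance from $x$ is at most $5h_{i-1}\le5vr\le cr$. Summing over $x$ and $i$ gives $M_{\mathcal A}(m)\le2+N_0Lv^{-3Td}\le3$.

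Finally, let $k=1$ and $c=8$, so that $v=3/2$, and multiply the last coordinate by $8$. An atom of level $j\ge1$ is now within distance $\sqrt{36+16}\,h_j<8h_j$ of some atom of level $j-1$ with the same label. It is farther than $8h_j$ from every atom of the other label. So NN can err on it only at its first occurrence, and only if it precedes that atom, which has probability at most $1/R$. Counting the first round and the two atoms of level $0$, we get $M_{\mathcal A}(m)\le3+N_0/R\le4$. □

*Proof of Proposition 8.* For $j\ge2$, put mass $w_j\propto1/(j\log^2j)$ on each of the points $2^{-j}(1,\pm1)$, and label them by the sign of the second coordinate. The two classes lie on orthogonal rays. An atom $x$ is farther than $\|x\|$ from every atom of the other ray. It is closer than $\|x\|$ to every atom of its own ray whose norm is at most $\|x\|$. So among $m+1$ points, at most one per ray is misclassified by NN trained on the others. By symmetry, the expected error is at most $2/(m+1)$.

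After the division by $8$, the two atoms with index $j$ are at distance $2^{-j}/4$ from each other, and at least $2^{-j}/2$ from all other atoms. NN errs on an atom if the sample misses it and contains its twin. This has probability $(1-w_j)^m-(1-2w_j)^m$, which is $\Omega(1)$ when $1/(2m)\le w_j\le1/m$. There are $\Omega(m/\log^2m)$ such indices $j$. □

For the upper bound, we partition the sample into sets like the mutually-labeling sets of Dasgupta and So [2024]. The count over dyadic scales is of the kind used for condensing by Flores-Velazco and Mount [2020]. For a point $x$ of a sample $S$, let $\gamma(x)\in(0,\infty]$ be its distance to the sample points of the other label. A *group* is a set $U$ of sample points with $c\,\rho(x,x')<\gamma(x)$ for all $x,x'\in U$. Let $g_c(S)$ be the least number of groups that partition $S$.

**Lemma 10.** *For $S\sim P^m$, we have $\mathbb E\,g_c(S)\le2(12c)^dJ_m\Lambda_P(m)$.*

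*Proof.* Let $G$ and the balls $B(z_i,\lambda_i)$ witness that $P$ is $(K,\epsilon)$-locally Lipschitz, and write $J=J_m$. Let $Y$ consist of the $K$ centers and the sample points outside $G$, so that $\mathbb E|Y|\le K+m\epsilon$. If $S$ has only one label, then $g_c(S)=1$. Assume that it has both.

Every sample point $x$ is within distance $\gamma(x)$ of $Y$. To see this, let $x'$ be a nearest sample point of the other label. If $x$ or $x'$ lies outside $G$, the claim is immediate. Otherwise $x\in B(z_i,\lambda_i)$ for some $i$, and Definition 1 gives $\lambda_i\le\rho(x,x')=\gamma(x)$.

Make each point with $\gamma(x)\le2^{-J}$ a group of its own. The expected number of these is at most $m^2\pi(2^{-J})\le1$. Assign every other point $x$ to a pair $(y,j)$ with $y\in Y$, $0\le j<J$, $2^{-j-1}<\gamma(x)\le2^{-j}$ and $x\in B(y,2^{-j})$. A $2^{-j}/(4c)$-net of this ball splits the points assigned to $(y,j)$ into at most $(12c)^d$ sets of diameter at most $2^{-j-1}/c$. Each of them is a group. Hence $\mathbb E\,g_c(S)\le2+(12c)^dJ(K+m\epsilon)$. Taking the infimum and using $\Lambda_P(m)\ge1$ gives the claim. □

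*Proof of Theorem 3.* Suppose that $\mathcal A$ is trained on a part of $S$ that contains $k$ other members of the group of $x$. Then $c\,r_k(x)<\gamma(x)$, so $\mathcal A$ predicts $l(x)$. In sequential prediction, only the first $k$ members of each group can therefore be mistakes. If each point is predicted from the other $m-1$, only members of groups of size at most $k$ can be mistakes. Both counts are at most $k\,g_c(S)$. Their expectations are $M_{\mathcal A}(m)$ and $m\,e_{\mathcal A}(m-1)$, so Lemma 10 completes the proof. □

For the inverse theorem, fix $m$ and write $J=J_m$. For each $j\ge0$, let $Z_j$ now denote a $2^{-j}$-net of $\mathcal X$. A *cell* of level $j$ is a pair $(j,z)$ with $z\in Z_j$, and its ball is $B(z,2\cdot2^{-j})$. There is one cell of level $0$, and each point lies in the balls of at most $6^d$ cells per level. A cell is *$p$-mixed* if its ball has minority mass at least $p$. Let $N(p)$ be the number of $p$-mixed cells.

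We only use $p\ge1/m$. A $p$-mixed cell of level $j$ then forces $\pi(4\cdot2^{-j})\ge2p^2>m^{-2}$, so $j\le J+1$. Thus $p$-mixed cells occur on at most $3J$ levels.

The first lemma is a Whitney-type decomposition.

**Lemma 11.** *For $p\ge1/m$, the distribution is $(K,Kp)$-locally Lipschitz for some $K\le1+9^dN(p)$.*

*Proof.* Call a cell $(j,z)$ a *leaf* if it is not $p$-mixed, and either $j=0$ or some $p$-mixed cell $(j-1,z')$ has $\rho(z,z')\le3\cdot2^{-j}$. The number $K$ of leaves is at most $1+9^dN(p)$.

Given $x$, choose $z_j\in Z_j$ within distance $2^{-j}$ of $x$ for every $j$. The first of the cells $(j,z_j)$ that is not $p$-mixed is a leaf. So the balls $B(z,2^{-j})$, taken over all leaves $(j,z)$, cover $\mathcal X$.

For each leaf, remove from $B(z,2\cdot2^{-j})$ all points of one label whose mass in that ball is less than $p$. The remaining set $G$ has mass at least $1-Kp$. If $x\in G\cap B(z,2^{-j})$ and $x'\in G$ has the other label, then $x'\notin B(z,2\cdot2^{-j})$. Hence $\rho(x,x')>2^{-j}$, as Definition 1 requires. □

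The second lemma charges mixed cells to mistakes. Let $R\ge2$. For a $(k,c)$-local learner, put $F=(2R)^{k+1}$. For the $k$-NN vote, put $c=k+1$ and $F=(cR)^2$. In both cases, put $D=(36c)^d$.

**Lemma 12.** *For $p\ge1/m$ and $t=\lceil2(k+1)/p\rceil$,*

$$N(p)\ \le\ D\,\big(1+N(Rp)\big)+6^{d+1}JF\,M_{\mathcal A}(t).$$

*Proof.* For a $p$-mixed cell $(j,z)$, write $r=2^{-j}$, $B_0=B(z,2r)$ and $B^+=B(z,6cr)$. Call the cell *supported* if $q(B^+)\ge Rp$, and *exposed* otherwise.

*Supported cells.* Let $u$ be the integer with $6c\le2^u<12c$. There are at most $\sum_{j<u}(3\cdot2^j)^d\le D$ cells of level less than $u$. For a supported cell with $j\ge u$, choose $z'\in Z_{j-u}$ with $\rho(z,z')\le2^ur$. The ball of $(j-u,z')$ contains $B^+$, so this cell is $Rp$-mixed. It is chosen by at most $(3\cdot2^u)^d\le D$ cells. Hence at most $D(1+N(Rp))$ cells are supported.

*Exposed cells.* Run $\mathcal A$ on an infinite i.i.d. sequence $x_1,x_2,\dots$. We claim that for each exposed cell,

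$$\Pr[\mathcal A\text{ errs on a point of }B_0\text{ within the first }t\text{ rounds}]\ \ge\ \frac1{2F}.\tag{1}$$

A single mistake counts for at most $3J\cdot6^d$ cells. So (1) bounds the number of exposed cells by $6^{d+1}JF\,M_{\mathcal A}(t)$, which proves the lemma.

To prove (1), we use a standard property of i.i.d. sequences. When we wait successively for visits to prescribed sets, the visited points are independent of each other and of the waiting times. Each has the law of $P_{\mathcal X}$ conditioned on its set.

By symmetry, assume $P_0(B^+)<Rp$. Put

$$U_0=B_0\cap l^{-1}(0),\qquad U_1=B_0\cap l^{-1}(1),\qquad V=B^+\cap l^{-1}(0).$$

All three sets have mass at least $p$, and $V\supseteq U_0$ has mass less than $Rp$.

First let $\mathcal A$ be $(k,c)$-local. Wait for $k$ visits to $U_1\cup V$, and let $\tau$ be the time of the next visit to $V$ after that. Let $E$ be the event that those $k$ visits all fall in $U_1$ and that $x_\tau\in U_0$. Then

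$$\Pr[E]\ \ge\ (1+R)^{-k}R^{-1}\ \ge\ 1/F.$$

The event $E$ is independent of $\tau$, and $\mathbb E\tau\le(k+1)/p\le t/2$. By Markov's inequality, $\Pr[E\text{ and }\tau\le t]\ge1/(2F)$. On $E$, the points before time $\tau$ include $k$ points of $B_0$, so $r_k(x_\tau)\le4r$ and $B(x_\tau,c\,r_k(x_\tau))\subseteq B^+$. They include no point of $V$. Hence $\mathcal A$ must predict $1$, while $l(x_\tau)=0$. This proves (1).

Now let $\mathcal A$ be the $k$-NN vote. Put $B_i=B(z,(2+4i)r)$, so that $B_{k+1}\subseteq B^+$. For $x\in B_0$, every point of $B_i$ is strictly closer to $x$ than every point outside $B_{i+1}$. We distinguish two cases.

Suppose $P_{\mathcal X}(B_k)>cRp$. Then $P_1(B_k)>kRp$. We repeat the previous argument with $B_k\cap l^{-1}(1)$ in place of $U_1$. This gives $\Pr[E]\ge(k/(k+1))^k/R\ge1/F$. On $E$, the $k$ nearest neighbors of $x_\tau$ lie in $B_{k+1}$ and all have label $1$. So (1) holds.

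Suppose instead $P_{\mathcal X}(B_k)\le cRp$. Since $P_{\mathcal X}(B_0)\ge p$, some $i<k$ satisfies

$$\big(P_{\mathcal X}(B_i)/P_{\mathcal X}(B_{i+1})\big)^k\ge1/(cR).$$

Let $\tau$ be the time of the $(k+1)$-th visit to $B_{i+1}$. With probability at least $1/(cR)$, the first $k$ visits fall in $B_i$. At time $\tau$ they are then the $k$ nearest neighbors of every point of $B_0$, so the vote is constant on $B_0$. Given these $k$ points, $x_\tau$ falls in the part of $B_0$ that disagrees with the vote with probability at least $p/P_{\mathcal X}(B_{i+1})\ge1/(cR)$. The combined event has probability at least $1/F$ and is independent of $\tau$. Again $\mathbb E\tau\le t/2$, and (1) follows. □

*Proof of Theorem 4.* Let $p_i=2(k+1)R^i/m$ and $s=\lceil\log m/\log R\rceil$. Then $p_s>1$, so $N(p_s)=0$. We apply Lemma 12 to $p_0,\dots,p_{s-1}$. Since $6^{d+1}\le D$ and $M_{\mathcal A}\ge1$, we obtain

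$$N(p_0)\le2DJF\sum_{i<s}D^iM_{\mathcal A}(\lceil m/R^i\rceil).$$

Lemma 11 gives $\Lambda_P(m)\le(1+mp_0)(1+9^dN(p_0))$, and $1+mp_0\le5k$. Therefore

$$\Lambda_P(m)\ \le\ 15k\,D^2JF\sum_{i<s}D^iM_{\mathcal A}(\lceil m/R^i\rceil).\tag{2}$$

For part (a), we may assume $\kappa\le\log m$, because otherwise the bound follows from $\Lambda_P(m)\le m$. Put $W=\sqrt{\kappa\log m}\ge\kappa$. The sum in (2) is at most $D^sM_{\mathcal A}(m)$.

For a $(k,c)$-local learner, take $\log R=W/k\ge1$. Then $\log F\le4W$. Also $\log D\le6\kappa/k$, so

$$s\log D\le\Big(1+\frac{k\log m}W\Big)\frac{6\kappa}k\le12W.$$

For the vote, take $\log R=W$. Then $\log F\le4W$ and $\log D\le7\kappa$, so $s\log D\le14W$. In both cases $15kD^2=2^{O(\kappa)}$, and part (a) follows.

For part (b), take $R=(2D)^{1/(1-a)}$. For $i<s$ we have $R^i<m$, and hence $\lceil m/R^i\rceil\le2m/R^i$. The $i$-th term of the sum in (2) is then at most $2A\,m^{1-a}2^{-i}$. So the sum is at most $4A\,m^{1-a}$. □

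*Proof of Corollary 5.* Assume condition 1. Then $M_{\mathcal A}(t)\le A_mt^{1-a}$ for all $t\le m$, with $A_m$ polylogarithmic in $m$. Theorem 4(b) and tameness give $\Lambda_P(m)=\tilde O(m^{1-a})$. So there is $\epsilon_m=\tilde O(m^{-a})$ with $K_P(\epsilon_m)=\tilde O(m^{1-a})$. Given $\epsilon$, we can choose $m=\tilde O(\epsilon^{-1/a})$ with $\epsilon_m\le\epsilon$. This yields condition 2.

Condition 2, applied with $\epsilon=m^{-a}$, gives $\Lambda_P(m)=\tilde O(m^{1-a})$. Theorem 3 then gives condition 3, which implies condition 1.

Hart's rule starts from one sample point and repeatedly stores a sample point that is misclassified by NN on the stored points, until there is none. Once a member of a group is stored, all members of that group remain correctly classified. So the rule stores at most $g_1(S)$ points, and Lemma 10 bounds the expectation of this number. The compression bound of Littlestone and Warmuth [1986] states that, with probability at least $1-\delta$, a consistent classifier reconstructed from a sequence of $s\ge1$ sample points has error $O((s\log m+\log(1/\delta))/m)$, simultaneously for all $s$. Taking $\delta=1/m$ gives the error bound. □

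*Proof of Corollary 6.* If $\kappa>\log m$, the bound follows from $M_{\mathrm{NN}}(m)\le m$. Otherwise, apply Theorem 3 to NN and Theorem 4(a) to $\mathcal A$, and note that $d\le\kappa\le\sqrt{\kappa\log m}$. □

*Proof of Theorem 9.* Assume $H(\lambda)=O(\lambda^n)$. Fix $\lambda\le1/2$ and a $\lambda$-net $Z$. For each $z\in Z$, remove a minority label from $B(z,2\lambda)$, at a cost of $q_z=q(B(z,2\lambda))$. Remaining points with different labels are more than $\lambda$ apart. With $\epsilon=\sum_zq_z$, we therefore have $K_P(\epsilon)\le(3/\lambda)^d$ and $\pi(\lambda)\le2\epsilon$.

We now bound $\epsilon$. The points $z$ with $q_z\le\lambda^{n+d}$ contribute at most $3^d\lambda^n$. Put $s=\lceil\sqrt{\log(1/\lambda)}\rceil$, $\Gamma=2^{(n+d)s}$ and $t_i=2\cdot3^i\lambda$. We have $\Gamma^s\ge\lambda^{-(n+d)}$. So for every other $z$, there is an $i<s$ with

$$P_{\mathcal X}(B(z,t_{i+1}))\le\Gamma\,P_{\mathcal X}(B(z,t_i)).$$

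For $x\in B(z,t_i)$, we have $B(z,2\lambda)\subseteq B(x,2t_i)\subseteq B(z,t_{i+1})$. It follows that

$$\int_{B(z,t_i)}\min\{\eta_{2t_i},1-\eta_{2t_i}\}\,dP_{\mathcal X}\ \ge\ q_z/\Gamma.$$

For fixed $i$, each point lies in at most $(6\cdot3^i)^d$ of the balls $B(z,t_i)$. Hence

$$\epsilon\ \le\ 3^d\lambda^n+\Gamma\sum_{i<s}(6\cdot3^i)^dH(4\cdot3^i\lambda)\ \le\ \lambda^n\,2^{O(s)}.$$

In particular, $P$ is tame. Choosing $\lambda=m^{-1/(n+d)}$ gives $\Lambda_P(m)\le m^{d/(n+d)}2^{O(\sqrt{\log m})}$, and Theorem 3 gives the rate.

For the converse, Corollary 5 shows that $K_P(\epsilon)=O(\epsilon^{-\theta})$ for some $\theta>0$. Let $Z$ be a $\lambda/2$-net. For $z\in Z$ and $x\in B(z,\lambda/2)$, we have $B(z,\lambda/2)\subseteq B(x,\lambda)\subseteq B(z,2\lambda)$. Integrating over each ball $B(z,\lambda/2)$ gives

$$H(\lambda)\le\sum_{z\in Z}q(B(z,2\lambda)).$$

Take $G$ and $K_P(\epsilon)$ balls as in Definition 1. If $G\cap B(z,2\lambda)$ carries at most one label, the term of $z$ is at most $P_{\mathcal X}(B(z,2\lambda)\setminus G)$. These terms sum to at most $12^d\epsilon$.

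Otherwise, $B(z,2\lambda)$ contains points $x,x'\in G$ with different labels. A covering ball that contains $x$ has radius at most $4\lambda$, so its center is within distance $6\lambda$ of $z$. Thus there are at most $36^dK_P(\epsilon)$ such terms. Each is at most $\sqrt{\pi(4\lambda)}$. Altogether,

$$H(\lambda)\le12^d\epsilon+36^dK_P(\epsilon)\sqrt{\pi(4\lambda)}.$$

Since $\pi(r)=O(r^b)$, choosing $\epsilon=\lambda^{b/(2+2\theta)}$ gives $H(\lambda)=O(\lambda^{b/(2+2\theta)})$. □
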